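# A Short Proof of the Convergence Rate for Covariance Estimation via Kronecker Product Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the error bound of Tsiligkaridis and Hero for the permuted rank-penalized least-squares (PRLS) covariance estimator. Testing the permuted sample covariance error against two Gaussian vectors bounds every even moment of its spectral norm by an explicit ratio of chi-square moments. One application of Markov's inequality then covers all sample sizes. The deterministic part of the proof is the completion of a square. No covering argument, chaos inequality, concentration theorem or variational formula is needed. The theorem is recovered in full, with a smaller constant and a smaller failure probability. The same calculation gives, up to absolute constants, the Gaussian case of the dimension-free bound of Puchkin and Rakhuba.

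**Index Terms.** Structured covariance estimation, Kronecker products, singular value thresholding, oracle inequalities, chi-square moments.

## I. Introduction

An unstructured covariance matrix of $pq$ variables has on the order of $p^2q^2$ parameters. When the variables carry two indices, such as time and location, this number can be reduced by the expansion

$$
\Sigma_0=\sum_{\gamma=1}^{r}A_\gamma\otimes B_\gamma ,\qquad A_\gamma\in\mathbb R^{p\times p},\quad B_\gamma\in\mathbb R^{q\times q}. \tag{1}
$$

Van Loan and Pitsianis [2] observed that a fixed rearrangement of entries turns (1) into a matrix of rank at most $r$. The PRLS estimator of Tsiligkaridis and Hero [1] applies this rearrangement to the sample covariance matrix (SCM) and shrinks the singular values. Their main theorem [1, Thm. 4] bounds the squared Frobenius error from $n$ Gaussian samples by the best $r$-term approximation error plus a multiple of

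$$
r\max\{\delta,\delta^2\},\qquad \delta=\frac{p^2+q^2+\log\max(p,q,n)}{n}.
$$

The proof in [1] has two parts. The first is an oracle inequality, adapted from [3], [4], which uses the description of the subdifferential of the nuclear norm and several projection estimates. The second bounds the spectral norm of the permuted SCM error. It combines a moment inequality for Gaussian chaos, Bernstein's inequality, nets on two spheres and a union bound, and it treats two tail regimes separately.

Puchkin and Rakhuba [5] later proved a dimension-free bound for positive semidefinite factors and a wider class of distributions, under a lower bound on $n$. They quote the oracle inequality from [1] and replace the nets by the PAC-Bayesian variational inequality with truncated Gaussian posteriors. Three-factor models are treated in [6].

The main contribution of this paper is an elementary proof of [1, Thm. 4]. We keep the division into two parts and prove both from first principles. The probabilistic part reduces to a closed-form inequality for the permuted SCM error $\Delta_n$:

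$$
\mathbb E\|\Delta_n\|_2^{2k}\le\Big(\frac{2\|\Sigma_0\|_2}{n}\Big)^{2k}\prod_{j=0}^{k-1}\frac{(n+2j)(p^2+2j)(q^2+2j)}{1+2j}.
$$

It follows from Jensen's inequality and the moments of the chi-square law, by estimating $\mathbb E(x^T\Delta_ny)^{2k}$ from below and from above for Gaussian vectors $x,y$. The use of powers matters here. The variable $x^T\Delta_ny$ has no finite exponential moment, so an exponential argument must restrict the test vectors. With powers, no restriction is needed and the integrals are explicit. The deterministic part compares the thresholding residual with one block diagonal matrix, and it lowers the constant $(1+\sqrt2)^2/4$ of [1] to the optimal value $1$.

The individual devices have precedents. Estimating a maximum by a high moment at a random point is the method of Barvinok [7]. Dartois and McKenna [8] bound injective norms of random tensors by moments of random rank-one projections, and our inequality (11) is a Gaussian matrix form of that principle. Averaged exponential moments are used to bound norms without nets in [9]–[11]. The decoupling step is standard for Gaussian sample covariances; see [12]. The deterministic argument uses monotonicity of subgradients, as in [3], and extends the distance-to-subdifferential bound of Oymak and Hassibi [13, Lemma 4.2] to an arbitrary comparison matrix. Our contribution is the proof assembled from these ideas, which assumes no result from those papers.

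Section II fixes notation and Section III recalls the estimator. Section IV states the results and checks them against the constants of [1]. The appendices contain the proofs.

## II. Notation

The spectral, Frobenius and nuclear norms are written $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Expanding $B$ in its singular value decomposition (SVD) gives

$$
\langle A,B\rangle\le\|A\|_2\|B\|_*. \tag{2}
$$

For a $pq\times pq$ matrix $S$ with $q\times q$ blocks $S(i,j)$, let $\mathcal R(S)$ be the $p^2\times q^2$ matrix whose row $(i-1)p+j$ is $\operatorname{vec}(S(i,j))^T$. The map $\mathcal R$ only permutes entries, so it is invertible and preserves $\langle\cdot,\cdot\rangle$.

The $k$th moment of the $\chi^2_m$ law is $\mu_k(m)=m(m+2)\cdots(m+2k-2)$. Hence, for $g\sim N(0,I_m)$ and a fixed $w\in\mathbb R^m$,

$$
\mathbb E\|g\|_2^{2k}=\mu_k(m),\qquad \mathbb E(w^Tg)^{2k}=\mu_k(1)\|w\|_2^{2k}. \tag{3}
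$$

Put $h(s)=\max\{s,\sqrt s\}$. This function is increasing, and $h(cs)\le c\,h(s)$ for $c\ge1$. Logarithms are natural.

## III. Permuted Rank-Penalized Least-Squares

Let $z_1,\dots,z_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^{pq}$. Here $\Sigma_0$ is any nonzero positive semidefinite matrix, and $C_0=\|\Sigma_0\|_2$. Define

$$
\hat S_n=\frac1n\sum_{i=1}^nz_iz_i^T,\qquad \hat R_n=\mathcal R(\hat S_n),\qquad R_0=\mathcal R(\Sigma_0),\qquad \Delta_n=\hat R_n-R_0 .
$$

For $\lambda>0$, the PRLS estimator is $\hat\Sigma_n^\lambda=\mathcal R^{-1}(\hat R_n^\lambda)$, where

$$
\hat R_n^\lambda=\arg\min_{R\in\mathbb R^{p^2\times q^2}}\ \|\hat R_n-R\|_F^2+\lambda\|R\|_*. \tag{4}
$$

If $\hat R_n=\sum_j\sigma_ju_jv_j^T$ is an SVD, the minimizer is

$$
\hat R_n^\lambda=\sum_j(\sigma_j-\lambda/2)_+\,u_jv_j^T. \tag{5}
$$

This well-known formula [14] is verified in passing in Appendix A.

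## IV. High Dimensional Consistency of PRLS

The first result is deterministic. It controls the estimation error whenever the penalty dominates the noise.

**Theorem 1.** *If $\lambda\ge2\|\Delta_n\|_2$, then for every $R\in\mathbb R^{p^2\times q^2}$,*

$$
\|\hat R_n^\lambda-R_0\|_F^2\le\|R-R_0\|_F^2+\lambda^2\operatorname{rank}(R). \tag{6}
$$

The proof is in Appendix A.

As a statement about arbitrary matrices, (6) has the best possible constant. Let $P$ have rank $r$, with all nonzero singular values equal to $1$, and take $R_0=\lambda P$ and $\hat R_n=\lambda P/2$. Then $\hat R_n^\lambda=0$, and equality holds at $R=R_0$.

### A. Operator Norm Bound for the Permuted Sample Covariance Matrix

The next result shows how large $\lambda$ should be for Theorem 1 to apply.

**Theorem 2.** *For every integer $k\ge1$,*

$$
\mathbb E\|\Delta_n\|_2^{2k}\le\Big(\frac{2C_0}{n}\Big)^{2k}\,\frac{\mu_k(n)\,\mu_k(p^2)\,\mu_k(q^2)}{\mu_k(1)}. \tag{7}
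$$

*Consequently, for all real $t\ge21$ and $D\ge p^2+q^2$,*

$$
\mathbb P\big(\|\Delta_n\|_2>C_0\,t\,h(D/n)\big)\le e^{-tD/15}. \tag{8}
$$

The proof is in Appendix B.

### B. MSE Convergence Rate for PRLS

Together, the two bounds give the main theorem.

**Theorem 3.** *Let $t\ge21$, $D\ge p^2+q^2$ and $\lambda\ge2C_0\,t\,h(D/n)$. With probability at least $1-e^{-tD/15}$, simultaneously for all $r\ge0$,*

$$
\|\hat\Sigma_n^\lambda-\Sigma_0\|_F^2\le\inf_{\operatorname{rank}(R)\le r}\|R-R_0\|_F^2+r\lambda^2. \tag{9}
$$

*Proof.* By (8), the hypothesis of Theorem 1 holds with the stated probability. Since $\mathcal R$ is an isometry, (6) gives (9). ∎

We now check that this contains [1, Thm. 4] with its stated constants. That theorem takes $M=\max(p,q,n)$, $0<\epsilon'<1/2$, $C_1=4e/\sqrt{6\pi}$, $C=C_2=e\sqrt2$, and

$$
t\ge\max\Big\{\sqrt{4C_1\log(1+2/\epsilon')},\ 4C_2\log(1+2/\epsilon')\Big\},\qquad \lambda=\frac{2C_0t}{1-2\epsilon'}\,h(\delta),
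$$

where $\delta=(p^2+q^2+\log M)/n$. It asserts that, with probability at least $1-2M^{-t/(4C)}$,

$$
\|\hat\Sigma_n^\lambda-\Sigma_0\|_F^2\le\inf_{\operatorname{rank}(R)\le r}\|R-R_0\|_F^2+\Big(\frac{(1+\sqrt2)\,C_0t}{1-2\epsilon'}\Big)^2 r\max\{\delta,\delta^2\}.
$$

These hypotheses force $t>4e\sqrt2\log5>24$, so Theorem 3 applies with $D=n\delta$. It gives the asserted inequality with $2$ in place of $1+\sqrt2$. Since $4C>15$, its failure probability is at most

$$
e^{-t(p^2+q^2)/15}\,M^{-t/(4C)}<2M^{-t/(4C)}.
$$

Theorems 1 and 2 likewise contain [1, Thms. 2 and 3].

### C. Dimension-Free Convergence Rate

The dimensions enter the proof of (7) through a single Gaussian integral. Estimating that integral more carefully replaces them by effective ranks. This refinement is not needed for Theorem 3.

**Theorem 4.** *Suppose that (1) holds with positive semidefinite factors. Let $p_*,q_*$ be positive integers such that $\operatorname{tr}A_\gamma\le p_*\|A_\gamma\|_2$ and $\operatorname{tr}B_\gamma\le q_*\|B_\gamma\|_2$ for all $\gamma$, and put $\kappa=\sum_\gamma\|A_\gamma\|_2\|B_\gamma\|_2$. Then Theorems 2 and 3 hold with $(\kappa,p_*,q_*)$ in place of $(C_0,p,q)$.*

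The proof is in Appendix C.

For $0<\alpha<1$, take $t=21$, $D=p_*^2+q_*^2+\log(1/\alpha)$ and $\lambda=42\kappa\,h(D/n)$. The squared error is then at most $r\lambda^2$ with probability at least $1-\alpha$. For Gaussian data this recovers [5, Thm. 2.5] up to absolute constants, and it applies to every $n$.

## V. Conclusion

The PRLS convergence rate follows from one moment computation and one completed square. The moment bound (7) accounts for both terms of the rate: the factor $\mu_k(n)^{1/k}$ is of order $n$ when $k\le n$ and of order $k$ when $k\ge n$. The decoupling step uses the Gaussian assumption made in [1], so the argument as written does not cover the non-Gaussian distributions allowed in [5].

## Appendix A: Proof of Theorem 1

Put $\tau=\lambda/2$, let $L$ be the right side of (5), and let

$$
W=\hat R_n-L=\sum_j\min(\sigma_j,\tau)\,u_jv_j^T .
$$

Then $\|W\|_2\le\tau$ and $\langle W,L\rangle=\tau\|L\|_*$. By (2), every $R$ satisfies

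$$
\langle W,L-R\rangle\ge\tau\|L\|_*-\tau\|R\|_*. \tag{10}
$$

Expanding $\|W+(L-R)\|_F^2$ now shows that the objective in (4) at $R$ exceeds its value at $L$ by at least $\|L-R\|_F^2$. This verifies (5).

Fix $R$ of rank $r$. After orthogonal changes of basis on the left and right, we may assume that $R$ is diagonal, with its first $r$ diagonal entries positive. Partition $\Delta_n$ after row $r$ and column $r$, allowing empty blocks, and define $V$ by

$$
\Delta_n=\begin{bmatrix}\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{bmatrix},\qquad V=\begin{bmatrix}\tau I_r&0\\0&\Delta_{22}\end{bmatrix}.
$$

Since $\|\Delta_n\|_2\le\tau$, we have $\|V\|_2\le\tau$. Also $\langle V,R\rangle=\tau\|R\|_*$. Thus (2) and (10) give $\langle V,L-R\rangle\le\langle W,L-R\rangle$. Using $L-R_0=\Delta_n-W$, we obtain

$$
\begin{aligned}
\|L-R_0\|_F^2-\|R-R_0\|_F^2
&=2\langle\Delta_n-W,L-R\rangle-\|L-R\|_F^2\\
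&\le2\langle\Delta_n-V,L-R\rangle-\|L-R\|_F^2\\
&\le\|\Delta_n-V\|_F^2 .
\end{aligned}
$$

Finally, $\|\Delta_{11}-\tau I_r\|_F^2\le2r\tau^2+2\|\Delta_{11}\|_F^2$, so

$$
\|\Delta_n-V\|_F^2\le2r\tau^2+\big(\|\Delta_{11}\|_F^2+\|\Delta_{12}\|_F^2\big)+\big(\|\Delta_{11}\|_F^2+\|\Delta_{21}\|_F^2\big).
$$

The two brackets sum the squared lengths of $r$ rows and $r$ columns of $\Delta_n$, respectively. Each row and column has length at most $\tau$, so the total is at most $4r\tau^2=r\lambda^2$. ∎

## Appendix B: Proof of Theorem 2

*1) Moment bound.* Let $x\sim N(0,I_{p^2})$ and $y\sim N(0,I_{q^2})$ be independent of each other and of the data.

First fix the data, and let $v$ be a leading right singular vector of $\Delta_n$. Then $\|\Delta_ny\|_2\ge\|\Delta_n\|_2\,|v^Ty|$, and two uses of (3) give

$$
\mathbb E_{x,y}(x^T\Delta_ny)^{2k}=\mu_k(1)\,\mathbb E_y\|\Delta_ny\|_2^{2k}\ge\mu_k(1)^2\,\|\Delta_n\|_2^{2k}. \tag{11}
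$$

Now fix $x,y$ instead, and put $K=\Sigma_0^{1/2}\,\mathcal R^{-1}(xy^T)\,\Sigma_0^{1/2}$. Write $z_i=\Sigma_0^{1/2}g_i$ with independent standard Gaussian vectors $g_i$, and let $(g_i')$ be an independent copy of $(g_i)$. The $2n$ vectors

$$
a_i=(g_i+g_i')/\sqrt2,\qquad b_i=(g_i-g_i')/\sqrt2
$$

are again independent and standard Gaussian. Since $\mathcal R$ preserves inner products,

$$
x^T\Delta_ny=\frac1n\sum_{i=1}^n\big(g_i^TKg_i-\operatorname{tr}K\big)=\frac2n\,\mathbb E_{g'}\sum_{i=1}^na_i^TKb_i .
$$

Apply Jensen's inequality, and then integrate over $(a_i)$ by (3):

$$
\begin{aligned}
\mathbb E_g(x^T\Delta_ny)^{2k}
&\le\Big(\frac2n\Big)^{2k}\mu_k(1)\,\mathbb E_b\Big(\sum_{i=1}^n\|Kb_i\|_2^2\Big)^k\\
&\le\Big(\frac2n\Big)^{2k}\mu_k(1)\,\mu_k(n)\,\|K\|_F^{2k}.
\end{aligned} \tag{12}
$$

For the second inequality, let $s_j$ and $w_j$ be the singular values and right singular vectors of $K$. Then $\sum_i\|Kb_i\|_2^2=\sum_js_j^2\sum_i(w_j^Tb_i)^2$. This is $\|K\|_F^2$ times a convex combination of $\chi_n^2$ variables, so convexity of $s\mapsto s^k$ on $[0,\infty)$ applies.

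Average (11) over the data and (12) over $x,y$. The left sides agree, so

$$
\mathbb E\|\Delta_n\|_2^{2k}\le\Big(\frac2n\Big)^{2k}\frac{\mu_k(n)}{\mu_k(1)}\;\mathbb E\|K\|_F^{2k}. \tag{13}
$$

Since $\|K\|_F\le C_0\|x\|_2\|y\|_2$, the last expectation is at most $C_0^{2k}\mu_k(p^2)\mu_k(q^2)$. This proves (7).

*2) Tail bound.* Take $k=\lfloor tD/21\rfloor$, so that $k\ge p^2+q^2\ge2$. The arithmetic-geometric mean inequality gives $\mu_k(m)\le(m+k)^k$ and $(p^2+k)(q^2+k)\le9k^2/4$. Also $\mu_k(1)\ge k!\ge(k/e)^k$. Substituting in (7) and using $18e<49$,

$$
\big(\mathbb E\|\Delta_n\|_2^{2k}\big)^{1/(2k)}\le C_0\sqrt{9e\Big(\frac kn+\frac{k^2}{n^2}\Big)}\le7C_0\,h(k/n)\le\frac{C_0\,t\,h(D/n)}{3}.
$$

By Markov's inequality, the probability in (8) is at most $9^{-k}$. Since $k\ge\frac23(k+1)>2tD/63$ and $\log9>2.1$, this is at most $e^{-tD/15}$. ∎

## Appendix C: Proof of Theorem 4

Let $\Gamma$ be positive semidefinite with $\operatorname{tr}\Gamma\le m\|\Gamma\|_2$, and let $Q=g^T\Gamma g$ for a standard Gaussian vector $g$. Then $\mathbb EQ=\operatorname{tr}\Gamma$. For $j\ge1$, Gaussian integration by parts gives

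$$
\mathbb EQ^{j+1}=\operatorname{tr}(\Gamma)\,\mathbb EQ^j+2j\,\mathbb E\big[\|\Gamma g\|_2^2\,Q^{j-1}\big]\le(m+2j)\,\|\Gamma\|_2\,\mathbb EQ^j .
$$

By induction,

$$
\mathbb EQ^k\le\|\Gamma\|_2^k\,\mu_k(m). \tag{14}
$$

In the notation of Appendix B, $\mathcal R^{-1}(xy^T)=X\otimes Y$, where $x=\operatorname{vec}(X^T)$ and $y=\operatorname{vec}(Y)$. Therefore

$$
\begin{aligned}
\|K\|_F^2&=\sum_{\gamma,\eta}\operatorname{tr}(X^TA_\gamma XA_\eta)\,\operatorname{tr}(Y^TB_\gamma YB_\eta)\\
&=\sum_{\gamma,\eta}\big[x^T(A_\gamma\otimes A_\eta)x\big]\big[y^T(B_\eta\otimes B_\gamma)y\big].
\end{aligned}
$$

In each term the two factors are independent, and (14) applies to them with $m=p_*^2$ and $m=q_*^2$, respectively. The triangle inequality in $L^k$ yields

$$
\mathbb E\|K\|_F^{2k}\le\kappa^{2k}\mu_k(p_*^2)\,\mu_k(q_*^2).
$$

Inserting this in (13) gives (7) with the new parameters. The bounds (8) and (9) were deduced from (7) and Theorem 1 alone, so they follow as well. ∎
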